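# The Price of Agreement in Tracking Hidden Markov Models over Lossy Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents can track a finite-state Markov chain that jumps at rate ε with an error probability of order ε log(1/ε), as a centralized processor does. A centralized processor, however, never disagrees with itself. This paper studies the cost of approaching that property when messages are erased at random. We require the agents to disagree with probability at most $\varepsilon^{1+\gamma}$ and prove a lower bound on the constant in the scaling law, valid for every strategy and for messages of any size. The bound is explicit and exceeds the centralized constant for every γ > 0. For two-state chains, we show that it is the optimal constant on every connected graph and for every γ. For more states, it is optimal under an explicit condition that holds when the links are sufficiently reliable. We assume conditionally independent observations with bounded log-likelihood ratios, and independent erasures that are equally likely in the two directions of a link and block any given cut with probability at most 1/2.**

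***Index Terms*—Social learning, hidden Markov model, coordinated attack, erasure networks, large deviations.**

## I. Introduction and Background

Many networked systems must follow a hidden state that changes occasionally, and must act on it together. For vehicles in a formation, a short period in which all are wrong may be less harmful than one in which they act on different hypotheses. Such systems need a probability of disagreement much smaller than their probability of error.

We model the state as a stationary irreducible Markov chain $\boldsymbol\theta^\star_i$ on a set Θ of $H\ge2$ elements (bold symbols are random), with

$$\mathbb P[\boldsymbol\theta^\star_i=\theta'\,|\,\boldsymbol\theta^\star_{i-1}=\theta]=\varepsilon q_{\theta\theta'},\qquad\theta'\ne\theta.\tag{1}$$

Its stationary distribution $p_s$ does not depend on ε. We work in the rare transitions regime $\varepsilon\to0$ and write

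$$\ell\triangleq\log\frac1\varepsilon,\qquad\bar q\triangleq\sum_{\theta\ne\theta'}p_s(\theta)q_{\theta\theta'}.$$

Khasminskii and Zeitouni [1] showed that the optimal centralized filter errs with probability $(\kappa_c+o(1))\varepsilon\ell$, for an explicit constant $\kappa_c$. A decentralized version of that filter was studied in [2]. Khammassi, Bordignon, Matta, and Sayed [3] proved that adaptive social learning (ASL) [4] also has error probability $O(\varepsilon\ell)$. They left open the optimal constant for the decentralized case.

With reliable links and unrestricted messages, that question has a short answer. The agents forward their observations, and each runs the centralized filter with a delay equal to the network diameter. The delay adds $O(\varepsilon)$ to the error probability, and the agents never disagree. (For a static state, propagation delays cost a constant factor, which is determined in [5].) As we shall see, random erasures alone do not change the constant either.

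The objective of this work is to show that erasures and agreement together do change it, and to find by how much. Suppose that the disagreement probability must not exceed $\varepsilon^{1+\gamma}$. The obvious strategy first detects a jump and then waits for the news to spread. Detection takes $\ell/D$ steps, where $D$ is the centralized Kullback–Leibler (KL) divergence. Waiting takes $\gamma\ell/W$ steps, where $W$ is a weighted minimum cut. We prove that every strategy needs, to first order,

$$\Big(\frac\gamma W+\frac{1-g}{D}\Big)\ell$$

steps, for an explicit $g\in[0,1]$, and that this many steps suffice when $H=2$. Thus $g$ is the fraction of the detection time that can be overlapped with the waiting time. Both $g=0$ and $g=1$ occur.

That lossy links prevent certain agreement is the coordinated attack problem [6]. Quantitative versions are known for adversarial losses [7] and for random losses [8]. There, the inputs are given at the start, and all their combinations must be handled. Here, the inputs arrive gradually, and agents that are cut off from each other still observe the same state. Our Lemma 1 adapts the indistinguishability argument of that literature, whose closest form is the two-process bound in [8]. Minimum cuts, and their combination with local error exponents, appear in the analysis of consensus-based inference about a static state over random networks [9], [10]. The contributions of this paper are the lower bound over all tracking strategies and the strategy that meets it.

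## II. Assumptions

There are $K\ge2$ agents, forming the set $\mathcal K$. At time $i$, agent $k$ observes $\boldsymbol x_{k,i}$. The first three assumptions are those of [3].

**Assumption 1 (Bounded log-likelihood ratios)** *The likelihoods satisfy $|\log(L_k(x|\theta)/L_k(x|\theta'))|\le B$ for all $k,x,\theta,\theta'$.* ■

**Assumption 2 (Statistical model)** *Given the state process, the observations are independent across agents and over time, and $\boldsymbol x_{k,i}$ has distribution $L_k(\cdot|\boldsymbol\theta^\star_i)$.* ■

**Assumption 3 (Global identifiability)** *For all $\theta\ne\theta'$,*

$$D_c(\theta',\theta)\triangleq\sum_{k}\mathrm{KL}\big(L_k(\cdot|\theta')\,\|\,L_k(\cdot|\theta)\big)>0.\qquad■$$

The agents are the nodes of a connected undirected graph, in which edge $e$ has erasure probability $\rho_e\in(0,1)$. A set $S\subseteq\mathcal K$ is *proper* if $S\ne\emptyset,\mathcal K$. Let $\partial S$ be the set of edges with exactly one end in $S$, and define

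$$W(S)\triangleq\sum_{e\in\partial S}\log\frac1{\rho_e},\qquad W\triangleq\min_{S\text{ proper}}W(S).\tag{2}$$

Note that $W(\mathcal K)=0$.

**Assumption 4 (Lossy links)** *At each instant, edge $e$ carries one message in each direction. Each message is erased with probability $\rho_e$, independently of everything else, and its sender is not notified. Moreover, $W\ge\log2$.* ■

The last condition holds, for example, if $\rho_e\le1/2$ for all $e$.

At time $i$, agent $k$ observes $\boldsymbol x_{k,i}$, sends its messages, receives those that are not erased, and outputs a decision $\boldsymbol d_{k,i}\in\Theta$. Messages and decisions are arbitrary measurable functions of the agent's history and of a shared random seed. A *strategy* is any choice of these functions, and it may depend on ε and on the whole model. This class contains ASL, under any rule for handling lost beliefs, and all protocols based on acknowledgments. We define

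$$p_{\rm err}\triangleq\limsup_{i\to\infty}\max_k\mathbb P[\boldsymbol d_{k,i}\ne\boldsymbol\theta^\star_i],\qquad p_{\rm dis}\triangleq\limsup_{i\to\infty}\mathbb P[\boldsymbol d_{k,i}\ne\boldsymbol d_{k',i}\text{ for some }k,k'].$$

The quantity of interest is the following infimum over strategies:

$$P_\gamma(\varepsilon)\triangleq\inf\{p_{\rm err}:\ p_{\rm dis}\le\varepsilon^{1+\gamma}\}.\tag{3}$$

The graph, the erasure probabilities, and the likelihoods stay fixed as $\varepsilon\to0$.

## III. Agreement and Markov Chains

We begin with the centralized benchmark. Under Assumptions 1–3, the optimal filter $\widehat{\boldsymbol\theta}_i$ satisfies [1, Theorem 1] (see also [3, Eq. (9)])

$$\lim_{i\to\infty}\mathbb P[\widehat{\boldsymbol\theta}_i\ne\boldsymbol\theta^\star_i]=(\kappa_c+o(1))\,\varepsilon\ell,\qquad\kappa_c\triangleq\sum_{\theta\ne\theta'}\frac{p_s(\theta)q_{\theta\theta'}}{D_c(\theta',\theta)}.\tag{4}$$

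The decentralized constant involves a few more quantities. Fix an ordered pair $\theta\neq\theta'$, which we omit from the notation where possible. Write $D=D_c(\theta',\theta)$ and $z_k(x)=\log(L_k(x|\theta')/L_k(x|\theta))$. For $\lambda\in[0,1]$, let

$$\psi_S(\lambda)\triangleq-\sum_{k\in S}\log\mathbb E_\theta\,e^{\lambda z_k(\boldsymbol x)},\qquad\Psi(\lambda)\triangleq\min_{\emptyset\ne S\subseteq\mathcal K}\big[W(S)+\psi_S(\lambda)\big].\tag{5}$$

These functions are concave and nonnegative, and they vanish at 0 and 1. Moreover, $\psi_{\mathcal K}$ is strictly concave. Define

$$G\triangleq\max_{0<\lambda<1}\frac{(\Psi(\lambda)-W)^+}{1-\lambda}.\tag{6}$$

If $G>0$, the equation $\psi_{\mathcal K}(\lambda)=W$ has two roots, and we call the larger one $\lambda_0$. Set $J=\lambda_0/(1-\lambda_0)$ if $G>0$ and $q_{\theta'\theta}>0$, and set $J=\infty$ otherwise. Finally, let

$$g_{\theta\theta'}\triangleq\min\Big\{1,\ \frac{\gamma G}W,\ J\Big\},\qquad T_{\theta\theta'}\triangleq\frac\gamma W+\frac{1-g_{\theta\theta'}}{D}.\tag{7}$$

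**Theorem 1 (Lower bound)** *Under Assumptions 1–4, for any $H\ge2$ and any $\gamma>0$,*

$$\liminf_{\varepsilon\to0}\frac{P_\gamma(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ \ge\ \kappa(\gamma)\triangleq\sum_{\theta\ne\theta'}p_s(\theta)\,q_{\theta\theta'}\,T_{\theta\theta'}.\tag{8}$$

The proof deforms a history with a recent jump into a history without one, by moves that cannot change a unanimous decision. We first need two lemmas.

Fix the decision time $i$ and write $\boldsymbol d_k=\boldsymbol d_{k,i}$. For an array $x$ of observations, let $\Delta(x)$ be the probability of disagreement at time $i$, taken over the erasures and the seed. Let $\boldsymbol d_k^{S,v}$ be the decision that agent $k$ would make if, in addition to the actual erasures, all messages on $\partial S$ were erased during the last $v$ instants.

**Lemma 1 (Cutting the network)** *For every array $x$, proper set $S$, integer $0\le v\le i$, and agent $k$,*

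$$\mathbb P[\boldsymbol d_k^{S,v}\ne\boldsymbol d_1\,|\,x]\le3e^{vW(S)}\Delta(x).\tag{9}$$

*Proof:* Replacing $S$ by its complement if necessary, assume that $k\in S$, and pick $k'\notin S$. Let $r=e^{-W(S)}\le1/2$ and $\Delta_v=\mathbb P[\boldsymbol d_k^{S,v}\ne\boldsymbol d_{k'}^{S,v}|x]$.

Let $\boldsymbol\omega$ and $\boldsymbol\omega'$ be the erasure patterns of the messages entering and leaving $S$ at time $i-v$, and condition on all other randomness. No later message crosses the cut, so $\boldsymbol d_k^{S,v}=a(\boldsymbol\omega)$ and $\boldsymbol d_{k'}^{S,v}=b(\boldsymbol\omega')$ for some functions $a,b$. Denote the fully erased pattern by $*$. It has probability $r$, and $a(*)$ and $b(*)$ are the decisions with $v+1$ in place of $v$.

Let $\boldsymbol\omega_1,\boldsymbol\omega_1'$ be independent copies of the two patterns, conditioned to differ from $*$. Splitting into four cases and using $(1-r)^2\ge r(1-r)$, we get

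$$\mathbb P[a(\boldsymbol\omega)\ne b(\boldsymbol\omega')]\ge r^2\,\mathbb 1[a(*)\ne b(*)]+r(1-r)\,\mathbb P\big[a(*),b(\boldsymbol\omega_1'),a(\boldsymbol\omega_1),b(*)\text{ are not all equal}\big].$$

The right side is at least $r\,\mathbb 1[a(*)\ne b(*)]$. It is also at least $r\,\mathbb P[a(\boldsymbol\omega)\ne a(*)]$. Averaging gives

$$\Delta_{v+1}\le\Delta_v/r,\qquad\mathbb P[\boldsymbol d_k^{S,v+1}\ne\boldsymbol d_k^{S,v}|x]\le\Delta_v/r.$$

Since $\Delta_0\le\Delta(x)$, it follows that $\mathbb P[\boldsymbol d_k^{S,v}\ne\boldsymbol d_k|x]\le(r^{-1}+\dots+r^{-v})\Delta(x)\le2r^{-v}\Delta(x)$. Adding $\mathbb P[\boldsymbol d_k\ne\boldsymbol d_1|x]\le\Delta(x)$ yields (9). ■

Next, consider the tilted distributions $Q_k^\lambda\propto L_k(\cdot|\theta)^{1-\lambda}L_k(\cdot|\theta')^\lambda$. With $m_S=-\psi_S'(\lambda)$, direct computation gives

$$\begin{aligned}a_S&\triangleq\sum_{k\in S}\mathrm{KL}(Q_k^\lambda\|L_k(\cdot|\theta))=\psi_S(\lambda)+\lambda m_S,\\a'_S&\triangleq\sum_{k\in S}\mathrm{KL}(Q_k^\lambda\|L_k(\cdot|\theta'))=\psi_S(\lambda)-(1-\lambda)m_S.\end{aligned}\tag{10}$$

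**Lemma 2 (Choice of the tilt)** *There exist $\lambda\in(0,1)$, $w\in[0,1]$, and a proper set $S$ such that*

$$\begin{aligned}wa'_{\mathcal K}+(1-w)\big(a'_S+W(S)\big)&\le W,\\wa_{\mathcal K}+(1-w)\big(a_S+W(S)\big)&\le W+G.\end{aligned}\tag{11}$$

*Proof:* The function $\Psi(\lambda)-G(1-\lambda)$ attains its maximum at some $\lambda\in(0,1)$, with value $W_0\le W$. Indeed, take the maximizer in (6) if $G>0$, and a maximizer of Ψ otherwise.

Call $S$ *active* if it attains the minimum in (5) at this λ. If all active sets had $m_S<G$, or all had $m_S>G$, a small change of λ would increase the function. Hence $G$ lies in the convex hull of the active values $m_S$. By (10), every active set satisfies

$$a'_S+W(S)=W_0+(1-\lambda)(G-m_S),\qquad a_S+W(S)=W_0+G-\lambda(G-m_S).\tag{12}$$

For a proper active set, the first identity and $W(S)\ge W_0$ force $m_S\le G$.

If some active set has $m_S=G$, use it alone, taking $w=0$ if it is proper and $w=1$ if it is $\mathcal K$. Otherwise $\mathcal K$ is active with $m_{\mathcal K}>G$, and some proper active $S$ has $m_S<G$. Then choose $w$ so that $wm_{\mathcal K}+(1-w)m_S=G$. In both cases, (12) gives (11). ■

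*Proof of Theorem 1:* Fix $\xi\in(0,1/2)$ and a strategy with $p_{\rm dis}\le\varepsilon^{1+\gamma}$. We may assume that $p_{\rm err}\le\varepsilon\ell^2$. Take $i$ so large that the disagreement and error probabilities at time $i$ are at most twice these bounds. All estimates below are uniform over such strategies and times. The *window* consists of the last $n=\lceil\ell\max T_{\theta\theta'}\rceil$ instants, and time $i-v+1$ has *depth* $v$. Fix a pair with $q_{\theta\theta'}>0$.

*Step 1: Schedules.* A *schedule* $\mathcal Q$ is a law for the observations of the following form. The observations before the window have their true law given $\boldsymbol\theta^\star_{i-n}=\theta$. Those in the window are independent of each other and of the earlier ones. Each has a law $Q_k^\lambda$, where $\lambda\in[0,1]$ may depend on the agent and the instant. The erasures and the seed keep their true law. Let

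$$F(\mathcal Q)\triangleq\mathbb P_{\mathcal Q}[\boldsymbol d_1=\theta].$$

For two schedules, $\log(d\mathcal Q/d\mathcal R)$ is a sum of $Kn$ independent terms bounded by $2B$. By Hoeffding's inequality, there is $c>0$ such that every $[0,1]$-valued $\boldsymbol y$ satisfies

$$\mathbb E_{\mathcal Q}\,\boldsymbol y\le e^{\mathrm{KL}(\mathcal Q\|\mathcal R)+\ell^{2/3}}\,\mathbb E_{\mathcal R}\,\boldsymbol y+e^{-c\ell^{1/3}}.\tag{13}$$

A schedule is *natural with $j$ jumps* if it is the true law given a state path of positive probability that starts from θ at time $i-n$, stays in $\{\theta,\theta'\}$, and jumps $j\le2$ times. Such a path has probability at least a constant times $\varepsilon^j$. Hence a natural schedule $\mathcal R$ has $\mathbb E_{\mathcal R}\Delta=O(\varepsilon^{1+\gamma-j})$.

We say that $\mathcal Q$ *affords* $b$ if, for some natural $\mathcal R$ with $j<1+\gamma$ jumps,

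$$\mathrm{KL}(\mathcal Q\|\mathcal R)+b\le(1-\xi/2)(1+\gamma-j)\,\ell.\tag{14}$$

If $\mathcal Q$ affords $vW(S)$, then Lemma 1 and (13), applied to $\boldsymbol y=\min\{1,3e^{vW(S)}\Delta\}$, give

$$\mathbb P_{\mathcal Q}[\boldsymbol d_k^{S,v}\ne\boldsymbol d_1]=o(1/\ell).\tag{15}$$

*Step 2: Two moves.* Each of the following moves changes $F$ by $o(1/\ell)$.

- **(M1)** Change the laws of the observations outside a proper set $S$ during the last $v$ instants, provided that both schedules afford $vW(S)$.
- **(M2)** Change the laws at the single depth $v$, provided that one of the two schedules affords $vW+2KB$.

For (M1), take $k\in S$. The decision $\boldsymbol d_k^{S,v}$ has the same law under both schedules, so the claim follows from (15). For (M2), apply (M1) to one side of a minimum cut and then to the other. This is allowed because changes at one instant alter the divergence in (14) by at most $2KB$. We write $\mathcal Q\sim\mathcal Q'$ if $O(\ell)$ moves connect the two schedules, in which case $F(\mathcal Q)-F(\mathcal Q')=o(1)$.

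*Step 3: The goal.* Let $\mathsf P$ and $\mathsf P'$ be the joint laws of one instant's observations under θ and $\theta'$. Let $\mathcal R_t$ be the natural schedule that uses $\mathsf P'$ in the last $t$ instants and $\mathsf P$ in the rest of the window. We will show that

$$F(\mathcal R_t)\to1\quad\text{uniformly over }\ \xi T\ell\le t\le(1-\xi)T\ell.\tag{16}$$

Fix such a $t$. From now on, lengths, depths, and divergences are measured in units of $t/T\le(1-\xi)\ell$. To verify (14), it suffices to show that its left side is at most $1+\gamma-j$ units. The margin between $\xi$ and $\xi/2$ absorbs the term $2KB$ and the rounding of lengths to integers.

Put $s=(1-g)/D$ and $u=\gamma/W$, so that $s+u=T$. We describe the last $t$ instants of a schedule by blocks [law; length], from oldest to newest. The earlier part of the window always uses $\mathsf P$. Let

$$\mathcal R_t=[\mathsf P';s][\mathsf P';u],\qquad\mathcal Z\triangleq[\mathsf P';s][\mathsf P;u].$$

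The error bound gives $1-F(\mathcal R_0)=O(\varepsilon\ell^2)$, and $\mathrm{KL}(\mathcal Z\|\mathcal R_0)=1-g\le1$ unit. Hence $F(\mathcal Z)\to1$ by (13). It remains to prove that $\mathcal R_t\sim\mathcal Z$.

Consider a schedule $\mathcal Y$ whose first block is $[\mathsf P';s]$. Let $c'(y)$ and $c(y)$ be the divergences of the next $y$ units of $\mathcal Y$ from $\mathsf P'$ and from $\mathsf P$, respectively. Then

$$\begin{aligned}c'(y)\le Wy\ \text{ for all }y\in[0,u]\quad&\Longrightarrow\quad\mathcal Y\sim\mathcal R_t,\\c(y)\le g+Wy\ \text{ for all }y\in[0,u]\quad&\Longrightarrow\quad\mathcal Y\sim\mathcal Z.\end{aligned}\tag{17}$$

To see this, overwrite $\mathcal R_t$ or $\mathcal Z$ with $\mathcal Y$ by (M2), from the oldest instant to the newest. After $y$ units, the current depth is $u-y$. In the first case, we compare with $\mathcal R_t$, which has $j=1$, and find $c'(y)+W(u-y)\le\gamma$. In the second case, we compare with $\mathcal R_0$, which has $j=0$, and find $1-g+c(y)+W(u-y)\le1+\gamma$.

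*Step 4: Connecting $\mathcal R_t$ to $\mathcal Z$.* There is one case for each term of the minimum in (7).

*Case $g=1$.* Here $\mathcal Z=\mathcal R_0$. Pass through $\mathcal R_t,\mathcal R_{t-1},\dots,\mathcal R_0$ by (M2). Each move starts from a natural schedule with one jump and acts at depth at most $u$. Since $Wu=\gamma$, it is allowed.

*Case $g=\gamma G/W=uG<1$.* Take $\lambda,w,S$ from Lemma 2. Let $\mathsf Q$ be the product of the $Q_k^\lambda$, and let subscripts denote marginals. Define

$$\begin{aligned}\mathcal Y'&=[\mathsf P';s]\,[\mathsf Q;wu]\,[\mathsf Q_S\otimes\mathsf P'_{S^c};(1-w)u],\\\mathcal Y&=[\mathsf P';s]\,[\mathsf Q;wu]\,[\mathsf Q_S\otimes\mathsf P_{S^c};(1-w)u].\end{aligned}$$

Since $W(S)\ge W$, (11) implies $wa'_{\mathcal K}\le wW$ and $wa_{\mathcal K}\le wW+G$. Together with (11), this verifies the first condition in (17) for $\mathcal Y'$, and the second for $\mathcal Y$, at $y=0,wu,u$. By piecewise linearity they hold for all $y$. Thus $\mathcal Y'\sim\mathcal R_t$ and $\mathcal Y\sim\mathcal Z$. Moreover, (11) gives

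$$\begin{aligned}\mathrm{KL}(\mathcal Y'\|\mathcal R_t)+(1-w)uW(S)&\le uW=\gamma,\\\mathrm{KL}(\mathcal Y\|\mathcal R_0)+(1-w)uW(S)&\le1-g+u(W+G)=1+\gamma.\end{aligned}$$

Therefore one move (M1) connects $\mathcal Y'$ to $\mathcal Y$.

*Case $g=J<\min\{1,uG\}$.* Let $\mathsf Q$ be the product tilt with $\lambda=\lambda_0$, and let $m=m_{\mathcal K}>0$. By (10), $a'_{\mathcal K}=W-(1-\lambda_0)m$ and $a_{\mathcal K}=W+\lambda_0m$. By concavity, for all λ,

$$\Psi(\lambda)-W\le\psi_{\mathcal K}(\lambda)-W\le m(\lambda_0-\lambda)\le m\lambda_0(1-\lambda).$$

Hence $G\le m\lambda_0$, and $y_0\triangleq J/(m\lambda_0)<u$. We have

$$y_0a'_{\mathcal K}=Wy_0-1,\qquad y_0a_{\mathcal K}=Wy_0+J.$$

The first identity shows that $\gamma=Wu>Wy_0\ge1$. Define

$$\mathcal Y'=[\mathsf P';s][\mathsf Q;y_0][\mathsf P';u-y_0],\qquad\mathcal Y=[\mathsf P';s][\mathsf Q;y_0][\mathsf P;u-y_0].$$

By (17), $\mathcal Y'\sim\mathcal R_t$ and $\mathcal Y\sim\mathcal Z$. Now turn $\mathcal Y'$ into $\mathcal Y$ by (M2), this time from the newest instant to the oldest. Each schedule so obtained has divergence $Wy_0-1$ from a natural schedule with two jumps, $\theta\to\theta'\to\theta$. That path is possible because $J<\infty$. The depth never exceeds $u-y_0$, and $Wy_0-1+W(u-y_0)=\gamma-1$. Thus every move is allowed with $j=2$, and (16) is proved.

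*Step 5: Summation.* The state path underlying $\mathcal R_t$ has probability $(1-o(1))\,p_s(\theta)\varepsilon q_{\theta\theta'}$, and the decision θ is wrong on it. These paths are distinct for distinct triples $(\theta,\theta',t)$. By (16),

$$\mathbb P[\boldsymbol d_{1,i}\ne\boldsymbol\theta^\star_i]\ge(1-2\xi-o(1))\,\kappa(\gamma)\,\varepsilon\ell.$$

Letting $\xi\to0$ completes the proof. ■

Theorem 1 limits the scaling law of [3] over lossy links in two ways. First, concavity gives $\Psi(\lambda)\le(1-\lambda)D$, so that $G\le(D-W)^+$ and

$$T_{\theta\theta'}\ge\frac1D+\frac{\gamma}{\max\{D,W\}}.$$

Hence $\kappa(\gamma)>\kappa_c$ for every $\gamma>0$. Any strategy that attains the centralized constant must have $p_{\rm dis}\ge\varepsilon^{1+o(1)}$, so its disagreements have the same exponent as its errors.

Second, $\kappa(\gamma)\ge\gamma\bar q/W$. Hence any strategy with $p_{\rm err}\le(\kappa+o(1))\varepsilon\ell$, for some constant κ, must have

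$$p_{\rm dis}\ge\varepsilon^{1+\kappa W/\bar q+o(1)}.$$

The law $\varepsilon\log(1/\varepsilon)$ is therefore incompatible with a disagreement probability that decays faster than every power of ε.

## IV. Attaining the Bound

**Theorem 2 (Optimal constant)** *Let Assumptions 1–4 hold, and let $\gamma>0$.*

*(a) If $H=2$, then*

$$P_\gamma(\varepsilon)=(\kappa(\gamma)+o(1))\,\varepsilon\log\frac1\varepsilon.\tag{18}$$

*(b) For any $H$, we have $P_\gamma(\varepsilon)\le(\kappa_c+\gamma\bar q/W+o(1))\,\varepsilon\log(1/\varepsilon)$. In particular, (18) holds if $G=0$ for every pair with $q_{\theta\theta'}>0$.*

*Proof:* In view of Theorem 1, only upper bounds are needed. Fix $\xi\in(0,1)$, and set $\gamma'=\gamma+\xi$ and $U=\lceil\gamma'\ell/W\rceil$. The symbol $\lesssim$ denotes an inequality up to a factor polynomial in ℓ.

*Step 1: Forwarding.* Every agent sends all the observations that it knows. Fix agent $k$ and time $i$. Let $\boldsymbol S_v$ be the set of agents whose observation at depth $v$ is known to $k$, with $\boldsymbol S_0=\{k\}$. We obtain $\boldsymbol S_v$ from $\boldsymbol S_{v-1}$ by adding every agent that delivers a message into $\boldsymbol S_{v-1}$ at depth $v$.

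Thus $(\boldsymbol S_v)$ is an increasing Markov chain that stays at $S$ with probability $e^{-W(S)}$. Over $v$ steps it has at most $(v+1)^K$ trajectories, each with fewer than $K$ changes. Summing over trajectories gives

$$\mathbb P[\boldsymbol S_v\ne\mathcal K]\le(v+1)^Ke^{-W(v-K)},\qquad\mathbb E\exp\Big(-\sum_{v=1}^U\psi_{\boldsymbol S_v}(\lambda)\Big)\lesssim e^{-U\Psi(\lambda)}.\tag{19}$$

The *lag* of agent $k$ is $\boldsymbol A_k=\max\{v\le i:\boldsymbol S_v\ne\mathcal K\}$, so that the agent knows all observations up to time $i-\boldsymbol A_k$. Let $\boldsymbol A=\max_k\boldsymbol A_k$. The lags depend only on the erasures.

*Step 2: Proof of (b).* Agent $k$ outputs the centralized estimate for time $i-\max\{U,\boldsymbol A_k\}$. By (4), for each $v>U$,

$$\limsup_{i\to\infty}\mathbb P[\widehat{\boldsymbol\theta}_{i-v}\ne\widehat{\boldsymbol\theta}_{i-U}]=O(\varepsilon(\ell+v)).$$

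Summing against (19), with dominated convergence, the steady-state probability that some agent does not output $\widehat{\boldsymbol\theta}_{i-U}$ is $\lesssim\varepsilon^{1+\gamma'}$. Hence $p_{\rm dis}\le\varepsilon^{1+\gamma}$ for small ε, and $p_{\rm err}\le(\kappa_c+o(1))\varepsilon\ell+\varepsilon\bar qU$. Letting $\xi\to0$ proves (b).

*Step 3: The strategy for (a).* For each of the two ordered pairs, let

$$h=(1-\xi)g_{\theta\theta'}<1,\qquad M_{\theta\theta'}=\lceil(1-h+2\xi)\ell/D\rceil,$$

and let $M$ be the larger of the two lengths $M_{\theta\theta'}$. The *reference* $\boldsymbol r_j$ is the maximum likelihood state for the $\lceil\ell^2\rceil$ joint observations ending at time $j-M$. Suppose that $\boldsymbol r_j=\theta$, and let $\theta'$ be the other state. The *alarm* is on at time $j$ if the joint log-likelihood ratio of $\theta'$ against θ, over the $M_{\theta\theta'}$ instants ending at $j$, is at least $(1-h+\xi)\ell$.

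At time $i$, put $j=i-U$ and $\theta=\boldsymbol r_j$. Let $\boldsymbol Z_t$ be the joint log-likelihood ratio over times $j+1,\dots,j+t$. We use Wald's sequential test [11], which stops at

$$\boldsymbol\tau=\min\{t\le U:\ \boldsymbol Z_t\notin(-(1-h)\ell,\ (1+h)\ell)\},$$

with $\boldsymbol\tau=\infty$ if there is no such $t$. Its verdict is $\theta'$ at the upper boundary and θ at the lower one. Agent $k$ applies the first rule that fits, deciding arbitrarily if the rule refers to times before 1.

1. If $\boldsymbol A_k>U$, output $\boldsymbol r_{i-\boldsymbol A_k}$.
2. If the alarm is off at time $j$, output θ.
3. If $h=0$, output $\theta'$.
4. If $\boldsymbol\tau\le U-\boldsymbol A_k$, output the verdict of the sequential test.
5. Otherwise, let $\boldsymbol V_k$ be the sum of all individual log-likelihood ratios from times $j+1,\dots,i$ that the agent knows. Output $\theta'$ if $\boldsymbol V_k\ge h\ell$, and θ otherwise.

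Lags above $\ell^2$, and wrong references computed from blocks without a jump, have probability $\lesssim e^{-c\ell^2}$ for some $c>0$. We disregard these events.

*Step 4: No recent jump, and long lags.* Condition on any erasure pattern with $\boldsymbol A\le\ell^2$, and suppose that the state is constant over the last $3\ell^2$ instants. Likelihood ratios have mean one, so the alarm is on with probability at most $\varepsilon^{1-h+\xi}$. Independently of the alarm, rule 4 or 5 would return the wrong state to some agent with probability at most $\varepsilon^{1+h}+K\varepsilon^h$. Hence some agent errs with probability $O(\varepsilon^{1+\xi})$, also when $h=0$.

A jump in the last $3\ell^2$ instants has probability $O(\varepsilon\ell^2)$, independently of the erasures. By (19),

$$\mathbb P[\boldsymbol A>U\text{ and some agent errs}]\lesssim\varepsilon^{1+\gamma'}.\tag{20}$$

*Step 5: Disagreement.* A disagreement implies an error, so (20) covers the case $\boldsymbol A>U$. If $\boldsymbol A\le U$, a disagreement requires an alarm with $h>0$. Fix such a pair $(\theta,\theta')$. Let $\mathcal D$ be the event that $\boldsymbol A\le U$ and rules 4 and 5, applied with this pair, do not give a unanimous output. It depends only on the erasures and on the observations after time $j$. We have

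$$\mathbb P[\boldsymbol r_j=\theta,\text{ alarm on},\ \boldsymbol\theta^\star_j=\theta]\lesssim\varepsilon^{1-h},\qquad\mathbb P[\boldsymbol r_j=\theta,\ \boldsymbol\theta^\star_j=\theta']\lesssim\varepsilon.$$

By the Markov property, $p_{\rm dis}\lesssim\varepsilon^{1+\gamma'}$ will follow from

$$\varepsilon^{-h}\,\mathbb P[\mathcal D|\boldsymbol\theta^\star_j=\theta]+\mathbb P[\mathcal D|\boldsymbol\theta^\star_j=\theta']\lesssim\varepsilon^{\gamma'}.\tag{21}$$

We first treat constant states, with laws $\mathbb P_\theta$ and $\mathbb P_{\theta'}$. The event $\mathcal D$ is contained in $\mathcal E=\{\boldsymbol A\le U,\ \boldsymbol\tau>U-\boldsymbol A\}$, on which some agent has not seen the test stop. Since $h>0$ and $H=2$, we have $h\le J=\lambda_0/(1-\lambda_0)$, that is, $(1-\lambda_0)(1+h)\le1$. Chernoff bounds at $\lambda_0$ give, for $0\le t\le U$,

$$\begin{aligned}\mathbb P_\theta[\boldsymbol\tau>t]&\le e^{\lambda_0(1-h)\ell-Wt}\le\varepsilon^{h-1}e^{-Wt},\\\mathbb P_{\theta'}[\boldsymbol\tau>t]&\le e^{(1-\lambda_0)(1+h)\ell-Wt}\le\varepsilon^{-1}e^{-Wt}.\end{aligned}$$

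Summing over the values of $\boldsymbol A$ with (19), we obtain

$$\varepsilon^{-h}\,\mathbb P_\theta[\mathcal E]+\mathbb P_{\theta'}[\mathcal E]\lesssim\varepsilon^{\gamma'-1}.\tag{22}$$

On $\mathcal D$, rule 4 or rule 5 gives some agent the wrong state. For rule 4, a change of measure at $\boldsymbol\tau$ and (22) yield

$$\begin{aligned}\mathbb P_\theta[\mathcal E,\text{ verdict }\theta']&\le\varepsilon^{1+h}\,\mathbb P_{\theta'}[\mathcal E]\lesssim\varepsilon^{\gamma'+h},\\\mathbb P_{\theta'}[\mathcal E,\text{ verdict }\theta]&\le\varepsilon^{1-h}\,\mathbb P_\theta[\mathcal E]\lesssim\varepsilon^{\gamma'}.\end{aligned}$$

For rule 5, let λ attain the maximum in (6). Since $UG\ge h\ell$, we have $U\Psi(\lambda)\ge\gamma'\ell+(1-\lambda)h\ell$. Chernoff bounds and (19) then give

$$\begin{aligned}\mathbb P_\theta[\boldsymbol V_k\ge h\ell]&\lesssim e^{-\lambda h\ell-U\Psi(\lambda)}\le\varepsilon^{\gamma'+h},\\\mathbb P_{\theta'}[\boldsymbol V_k<h\ell]&\lesssim e^{(1-\lambda)h\ell-U\Psi(\lambda)}\le\varepsilon^{\gamma'}.\end{aligned}\tag{23}$$

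Therefore

$$\varepsilon^{-h}\,\mathbb P_\theta[\mathcal D]+\mathbb P_{\theta'}[\mathcal D]\lesssim\varepsilon^{\gamma'}.\tag{24}$$

Now consider a general state path $\sigma=(\sigma_0,\dots,\sigma_U)$ on times $j,\dots,i$, with $N$ jumps. Give it weight $\pi(\sigma)=\varepsilon^{N-h}$ if $\sigma_0=\theta$, and $\pi(\sigma)=\varepsilon^N$ otherwise. Paths with $N>\gamma'+1$ contribute $\lesssim\varepsilon^{\gamma'}$ to (21) in total. The number of remaining paths is polynomial in ℓ. It thus suffices to show, for every path and every $t\le U$, that

$$\pi(\sigma)\,\mathbb P_\sigma[\mathcal D,\ \min\{\boldsymbol\tau,U\}=t]\lesssim\varepsilon^{\gamma'}.\tag{25}$$

Suppose that the first jump of σ occurs between $t_1$ and $t_1+1\le t$. Let $\tilde\sigma$ be the path obtained by replacing $\sigma_0,\dots,\sigma_{t_1}$ with the other state, which removes that jump. Then

$$\frac{\pi(\sigma)}{\pi(\tilde\sigma)}\,\frac{d\mathbb P_\sigma}{d\mathbb P_{\tilde\sigma}}=\begin{cases}\varepsilon^{1+h}e^{\boldsymbol Z_{t_1}}&\text{if }\sigma_0=\theta',\\\varepsilon^{1-h}e^{-\boldsymbol Z_{t_1}}&\text{if }\sigma_0=\theta.\end{cases}$$

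On the event in (25) we have $t_1<\boldsymbol\tau$, so this ratio is at most one by the choice of the two boundaries. Repeating the replacement, we may assume that σ is constant up to $t$.

If σ has no jump at all, (25) follows from (24). Otherwise, enlarge $\mathcal D$ to $\mathcal E$. The resulting event depends only on the erasures and the first $t$ observations, so its probability is at most $\mathbb P_{\sigma_0}[\mathcal E]$. The weight now contains a factor ε, and (22) gives (25). This proves (21), so $p_{\rm dis}\le\varepsilon^{1+\gamma}$ for small ε.

*Step 6: Error.* We split according to the number of jumps in the last $3\ell^2$ instants, as is done for ASL in [3]. No jump contributes $O(\varepsilon^{1+\xi})$ by Step 4, and two or more jumps contribute $O(\varepsilon^2\ell^4)$.

Consider a single jump $\theta\to\theta'$. If it lies in the last $U+M_{\theta\theta'}$ instants, we count it as an error. If it is older, we claim that the conditional error probability is $O(\varepsilon^c)$ for some $c>0$. Long lags are covered by (20), and two cases remain.

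- If $\boldsymbol r_j=\theta$, the alarm fails with probability $O(\varepsilon^c)$ by Hoeffding's inequality. When $h>0$, rules 4 and 5 return θ with probability $\lesssim\varepsilon^{1-h}+\varepsilon^{\gamma'}$, by the choice of the lower boundary and (23).
- If $\boldsymbol r_j=\theta'$, then, outside the disregarded events, the jump occurred by time $j-M$. The alarm for the reverse pair then sees only data from $\theta'$, and it is on with probability at most $\varepsilon^\xi$.

Older jumps thus contribute $O(\varepsilon^{1+c}\ell^2)$. Altogether,

$$p_{\rm err}\le\varepsilon\sum_{\theta\ne\theta'}p_s(\theta)q_{\theta\theta'}(U+M_{\theta\theta'})+o(\varepsilon)=(\kappa(\gamma)+O(\xi)+o(1))\,\varepsilon\ell.$$

Letting $\xi\to0$ proves (a). ■

Letting $\gamma\to0$ in part (b) confirms that erasures leave the constant $\kappa_c$ unchanged when agreement is not required.

The condition $G=0$ has a simple meaning. By (5), it holds exactly when the centralized Chernoff information $\max_\lambda\psi_{\mathcal K}(\lambda)$ is at most $W$, or when one side of some minimum cut contains no agent that can distinguish the two states. If this is so for every possible transition, it is optimal to detect first and then wait.

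For two states with $G>0$, the agents do better. They raise an alarm on incomplete evidence and verify it while the news spreads, and agents that are cut off verify it with their own data. If in addition $\psi_{\mathcal K}(1/2)\ge W$ and $\gamma\ge W/G$, then $g=1$, and the detection time disappears from the constant. Like ASL, the strategy in part (a) does not use the weights $q_{\theta\theta'}$.

## V. Numerical Examples

The following values come from evaluating the formulas above.

Consider first the observation model used in [3]. There are two states with $q_{\theta\theta'}=1$. Six of ten agents observe binomial variables with five trials and success probability 0.1 or 0.4, and the other four are uninformative. The centralized divergences are about 9.34 and 6.79, so $\kappa_c\approx0.127$. The Chernoff information is about 2.03.

Let every message be erased with probability 0.1. Then $W\ge\log10>2.03$, so $G=0$ on every connected graph. If the edge connectivity is two, Theorem 2 gives

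$$\kappa(\gamma)\approx0.127+0.217\,\gamma.$$

Requiring $p_{\rm dis}\le\varepsilon^2$ thus multiplies the smallest achievable constant by about 2.7. Adding sensors cannot remove the second term. On a ring of $K$ identical informative agents, $\kappa_c$ decays as $1/K$, whereas the lower bound $\gamma\bar q/W$ does not depend on $K$.

Next, we show that all three terms in (7) are needed. Take two agents joined by an edge with $\rho_e=1/2$, so that $W=\log2$. Each observes a Bernoulli variable with mean $1/2$ under θ and $10^{-4}$ under $\theta'$. Then

$$\Psi(1/4)=\psi_{\mathcal K}(1/4)\approx0.849>W>\psi_{\mathcal K}(1/2)\approx0.673.$$

For the transition $\theta\to\theta'$, we get $G>0$ and $\lambda_0<1/2$. The overlap $g$ grows linearly in γ and then saturates at $J<1$. For the reverse transition, λ is replaced by $1-\lambda$, so $\lambda_0>3/4$ and the overlap saturates at 1.

## VI. Concluding Remarks

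Over lossy links, the scaling law $\varepsilon\log(1/\varepsilon)$ survives any requirement of the form $p_{\rm dis}\le\varepsilon^{1+\gamma}$, but the centralized constant does not. Under Assumptions 1–4, no strategy can improve on $\kappa(\gamma)$. This constant is optimal for two-state chains, and for larger state spaces when $G=0$ for every possible transition.

For $H\ge3$ with $G>0$ for some possible transition, we have only placed the optimal constant between $\kappa(\gamma)$ and $\kappa_c+\gamma\bar q/W$. Our strategies also forward observations. Whether a recursion that exchanges a single belief vector, as ASL does, can attain $\kappa(\gamma)$ remains open.
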